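\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Effective Bandwidth and Sample Size for Nearly Alias-Free Sampling of Band-Limited Spin Random Fields on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

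\begin{abstract}
We study how many nodes a quadrature rule needs to compute the harmonic coefficients of a spin $s$ field of bandwidth $L$ with relative aliasing error at most $\eps$. For all $0\le s\le L$ and $0<\eps\le 1/2$, the answer is
$(L+1)^2-s^2+s\min\{s,\log(1/\eps)\}$
up to absolute constant factors, for positive as well as complex weights. For positive weights we also find leading constants as $L\to\infty$ and $\eps\to0$, uniformly in $s$, in terms of an explicit effective bandwidth $B=B(L,s,\eps)$. The minimum over separable schemes is $(2+o(1))B^2$ and is reached by a Gauss--Legendre grid. If $\log(1/\eps)=o(L)$, the minimum over arbitrary nodes is $(2\sqrt3/\pi+o(1))B^2$. The lower bound in this last statement uses the sharp planar Cohn--Elkies function from a recent computer-assisted preprint. In contrast, the complete absence of aliases is equivalent to exactness in degree $2L$, whatever the spin.
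\end{abstract}

\section{Introduction}

\subsection{Motivations}
Spin random fields model direction-dependent data on the sphere, such as the polarization of the Cosmic Microwave Background and the shear of weak lensing (see \cite[Chapter 12]{mp11}). A spin $s$ field of bandwidth $L\ge s$ has the form
\begin{equation}\label{eq:field}
T_s=\sum_{\ell=s}^{L}\sum_{m=-\ell}^{\ell}a_{\ell,m;s}Y_{\ell,m;s},
\end{equation}
so that the number of its harmonic coefficients is
\[
D=(L+1)^2-s^2 .
\]
Given nodes $x_1,\dots,x_K$ and weights $w_1,\dots,w_K$, the coefficients are approximated by
\begin{equation}\label{eq:aliased}
\tilde a_{\ell,m;s}=\sum_{k=1}^K w_kT_s(x_k)\overline{Y_{\ell,m;s}(x_k)}
=\sum_{\ell',m'}\tau_s(\ell,m;\ell',m')\,a_{\ell',m';s}.
\end{equation}
The off-diagonal entries of the aliasing matrix $\tau_s$ measure how strongly the coefficients contaminate one another. They were analysed for scalar fields in \cite{ln97,dp19}, and for spin fields by Durastanti \cite{dur24}. The last theorem of \cite{dur24} states that a separable grid with $N>L$ Gauss-type colatitudes and $2Q>2L$ equispaced longitudes leaves no aliases in \eqref{eq:field}. Such a grid has about $2L^2$ nodes for every spin, although $D$ can be as small as $2L+1$. One may try to reduce this number by exploiting the spin, by tolerating a small error, or by giving up separability.

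Several related results are available. A scalar cubature of degree $2L$ removes the aliases for every spin \cite[Section 8.2]{dm26}, and Cheng and Yu \cite{cy26} construct positive ones with at most $(13/8+o(1))L^2$ nodes. For $s=L$, exact rules with positive weights are the finite coherent-state measurements of quantum estimation theory \cite{lpt98,cy26}. The transform of \cite{ekkm18} uses only $D$ samples, but it solves linear systems and is not of the form \eqref{eq:aliased}.

If an error $\eps$ is allowed, sparsification \cite{bss12} gives rules with $O(D/\eps^2)$ nodes, and $\min\{D^2,D/\eps^2\}$ is the worst-case order over general function spaces \cite{bar26}. The closest work is by Huang \cite{hua26}. For scalar polynomials on centrally symmetric convex bodies, it places the oversampling needed for an error tending to zero between a linear programming bound and a lattice packing bound; an appendix treats spherical harmonics. The role of the circle packing constant at $s=0$ is therefore not claimed as new here. To our knowledge, the joint dependence of the sample size on bandwidth, spin and error had not been determined, even in order of magnitude.

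\subsection{Aim of the paper}
We show that this dependence is governed by the \emph{effective bandwidth}
\begin{equation}\label{eq:B}
B=\inf_{t>0}\frac1t\left(\frac12\log\frac1\eps+\int_0^t\sqrt{D+s^2\tanh^2v}\diff v\right),
\end{equation}
which lies between $\sqrt D$ and $L+1$. For $0<\eps\le1/2$, the least number of nodes giving aliasing error at most $\eps$ is comparable to $B^2$, and $B^2$ is comparable to $D+s\min\{s,\log(1/\eps)\}$. For positive weights, as $L\to\infty$ and $\eps\to0$ with any $0\le s\le L$, this least number is asymptotic to
\begin{align*}
&2B^2&&\text{for separable schemes},\\
&\frac{2\sqrt3}{\pi}B^2=(1.1026\ldots)B^2&&\text{for arbitrary nodes, provided }\log(1/\eps)=o(L).
\end{align*}
The lower bounds hold already for the root mean square error, while the constructions control the worst-case error.

For a fixed spin, the count $2L^2$ of \cite{dur24} is thus asymptotically optimal among positive separable schemes, even if the error is only required to tend to zero. Without separability it drops to $(1.1026\ldots)L^2$, and no further for positive weights. For a large spin the order of magnitude changes. When $s=L$ and $\eps$ is a fixed negative power of $L$, the right order is $L\log L$, whereas $\eps=0$ requires at least $(L+1)^2$ nodes.

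The main step is a two-sided comparison between spin aliasing at level $\eps$ and scalar cubature in degree about $2B$. In one direction, we write the mean square error as a weighted sum of scalar cubature errors, identify the weights with tail probabilities, and bound these from below. In the other, we continue products of spin fields to imaginary angles. Both arguments involve the same Wigner function, which is why the bounds match.

\subsection{Plan of the paper}
Section \ref{sec:back} fixes the notation and states the results quoted from the literature. Section \ref{sec:schemes} describes the sampling schemes. Section \ref{sec:main} contains the main results, and Section \ref{sec:example} works out an example. All proofs are in Section \ref{sec:proofs}.

\section{Background}\label{sec:back}
Throughout, $0\le s\le L$ are integers, $\sigma$ is the surface measure on $\Stwo$ normalized to have mass one, and $(\vt,\varphi)$ are colatitude and longitude. We write $\Pi_J$ for the complex spherical polynomials of degree at most $J$, and $P_j$ for the Legendre polynomials. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

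\subsection{Spin spherical harmonics and Wigner functions}
The facts in this subsection can be found in \cite{mp11,vmk88}. Let $U_\ell$ be the irreducible unitary representation of $SO(3)$ with weight basis $e_{-\ell},\dots,e_\ell$. Inner products are linear in the first argument. If $g\in SO(3)$ maps the north pole $o$ to $x$, then, up to signs that play no role here,
\begin{equation}\label{eq:lift}
Y_{\ell,m;s}(x)=\sqrt{2\ell+1}\,\langle U_\ell(g)e_s,e_{-m}\rangle .
\end{equation}
These functions are orthonormal with respect to $\sigma$. Another choice of $g$ multiplies all of them by the same unimodular number. Hence, if $f$ and $h$ are of the form \eqref{eq:field}, the product $f\bar h$ is a scalar function. It belongs to $\Pi_{2L}$ by the Clebsch--Gordan decomposition.

Let $r_\vt$ be the rotation by $\vt$ about the second coordinate axis. Then $U_\ell(r_\vt)=e^{-i\vt H_\ell}$, where $H_\ell$ is Hermitian with eigenvalues $-\ell,\dots,\ell$. The diagonal Wigner function is
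\[
\langle U_\ell(r_\vt)e_s,e_s\rangle=d_\ell(\cos\vt),\qquad
d_\ell(z)=\Big(\frac{1+z}2\Big)^sP^{(0,2s)}_{\ell-s}(z),
\]
where $P_n^{(\alpha,\beta)}$ is a Jacobi polynomial. The polynomial $d_\ell$ has degree $\ell$, its zeros lie in $[-1,1)$, and
\begin{gather}
d_\ell(1)=1,\qquad \frac12\int_{-1}^1d_\ell d_{\ell'}\diff z=\frac{\delta_{\ell\ell'}}{2\ell+1},\label{eq:orth}\\
\big((1-z^2)d_\ell'\big)'+\Big(\ell(\ell+1)-\frac{2s^2}{1+z}\Big)d_\ell=0.\label{eq:ode}
\end{gather}
For $s=0$ we have $d_\ell=P_\ell$. The addition formula reads
\begin{equation}\label{eq:add}
\sum_{m=-\ell}^{\ell}Y_{\ell,m;s}(x)\overline{Y_{\ell,m;s}(x')}=(2\ell+1)\,d_\ell(x\cdot x')\,e^{is\psi(x,x')},
\end{equation}
with a real phase $\psi$ independent of $\ell$.

Let $Z_\ell$ be a random variable whose law is the spectral measure of $H_\ell$ at $e_s$. Then $|Z_\ell|\le\ell$, and analytic continuation gives
\begin{equation}\label{eq:mgf}
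M_\ell(u):=\Ex\, e^{uZ_\ell}=\|e^{uH_\ell/2}e_s\|^2=d_\ell(\cosh u),\qquad u\in\mathbb R.
\end{equation}

\subsection{Ces\`aro kernels}
For a zonal kernel $\Phi$ and a measure $\mu$, put $\Phi*\mu(x)=\int\Phi(x\cdot x')\diff\mu(x')$. The Ces\`aro kernels of order two,
\[
\Phi_j=\binom{j+2}2^{-1}\sum_{n=0}^j\binom{j-n+2}2(2n+1)P_n,
\]
have integral one with respect to $\sigma$ and satisfy
\begin{equation}\label{eq:fejer}
0\le\Phi_j(\cos\vt)\le\min\Big\{(j+1)^2,\ \frac{2}{(j+2)\sin^3(\vt/2)}\Big\}.
\end{equation}
This goes back to Fej\'er \cite{fej09}. Comparing generating functions gives
\[
\binom{j+2}2\Phi_j(\cos\vt)=\sum_{a+b=j}\frac{\sin^2((a+1)\vt/2)}{\sin^2(\vt/2)}\sum_{n=0}^bP_n(\cos\vt),
\]
and Mehler's integral shows that the inner sum lies in $[0,1/\sin(\vt/2)]$.

If $(b_j)$ decreases rapidly and $\Delta b_j=b_j-b_{j+1}$, three summations by parts yield
\begin{equation}\label{eq:abel}
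\sum_{j\ge0}b_j(2j+1)P_j=\sum_{j\ge0}\binom{j+2}2(\Delta^3b_j)\,\Phi_j .
\end{equation}

\subsection{The planar linear programming bound}
Write $\hat f(\xi)=\int_{\mathbb R^2}f(x)e^{-2\pi ix\cdot\xi}\diff x$. A \emph{Cohn--Elkies function} \cite{ce03} is a real radial Schwartz function $f$ on $\mathbb R^2$ such that $f(x)\le0$ for $|x|\ge1$, $\hat f\ge0$ everywhere, and $\hat f(0)>0$. The main theorem of the preprint \cite{oai26}, proved with interval arithmetic, states that there is a Cohn--Elkies function with
\begin{equation}\label{eq:magic}
\hat f(0)/f(0)=\sqrt3/2 .
\end{equation}
We use it only for the value of the constant in \eqref{eq:lowpos}; see Remark \ref{rem:lp}.

\section{Spherical sampling schemes}\label{sec:schemes}
A \emph{scheme} is a measure $\mu=\sum_{k=1}^Kw_k\delta_{x_k}$ with distinct nodes and nonzero complex weights. The factor $\sin\vt_k$ of \cite{dur24} is included in $w_k$. The scheme is \emph{positive} if all $w_k>0$, and \emph{normalized} if $\sum_kw_k=1$. We always write $\nu=\mu-\sigma$.

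\subsection{Separable schemes}
\begin{condition}[\textbf{Separable sampling}]\label{cond:sep}
There are distinct colatitudes $\vt_1,\dots,\vt_N$, distinct longitudes $\varphi_1,\dots,\varphi_{N'}$ and positive numbers $w^{(\vt)}_p$, $w^{(\varphi)}_q$ such that
$\mu=\sum_{p,q}w_p^{(\vt)}w_q^{(\varphi)}\delta_{(\vt_p,\varphi_q)}$.
\end{condition}
Thus separable schemes are positive by definition. Allowing for nodes at the poles, we have $(N-2)N'\le K\le NN'$.

The \emph{Gauss--Legendre grid} with parameters $N,Q$ combines the $N$-point Gauss rule in $\cos\vt$ with $2Q$ equispaced longitudes. We normalize it. It is separable, and it integrates $\Pi_J$ exactly when $J\le2\min\{N,Q\}-1$.

\subsection{Staggered ring schemes}
Our second scheme is locally a hexagonal lattice. Its rings carry fewer points towards the poles, as in the reduced grids of meteorology \cite{hs91}, and consecutive rings are shifted by half a step. Local lattice rules are also the source of the upper bounds in \cite{hua26}.

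Fix $\delta=\pi/n_0$, where $n_0\ge4$ is an integer. For a large integer $J$, put $n=\lfloor\delta J\rfloor$ and $N=\lceil(1+3\delta)J/2\rceil$. On $\mathbb R/2\pi\mathbb Z$ define
\[
I_0=[-\delta,\delta]\cup[\pi-\delta,\pi+\delta],\qquad I_b=[b\delta,(b+1)\delta]\quad(1\le b\le n_0-2),
\]
and let $I_b^+$ be the closed $\delta^2$-neighbourhood of $I_b$. Let $\chi_b$ be the convolution of the indicator of $I_b$ with the probability density proportional to $\cos^{2n}(\vt/2)$. It is a trigonometric polynomial of degree at most $n$ with values in $(0,1]$. For $b\ge1$, put $S_b=\max_{I_b^+}\sin\vt$ and $Q_b=\lceil\sqrt3NS_b\rceil$.

\begin{condition}[\textbf{Staggered ring sampling}]\label{cond:hex}
The scheme is the sum of the following pieces, divided by its total weight.
\begin{itemize}
\item For $b=0$: the nodes of the Gauss--Legendre grid with parameters $N,N$ whose colatitude lies in $I_0^+$, with their weights multiplied by $\chi_0(\vt)$.
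\item For each $b\ge1$: the nodes
\[
(\vt,\varphi)=\Big(\frac{\pi p}N,\frac{\pi(2q+p)}{Q_b}\Big),\qquad 0\le p<2N,\quad0\le q<Q_b,
\]
with $\vt\in I_b^+$, and the weights $\pi\chi_b(\vt)\sin\vt/(2NQ_b)$.
\end{itemize}
\end{condition}

\begin{proposition}\label{prop:hex}
For every $\eta>0$ there are $\delta>0$ and $c_\eta>0$ such that, for all large $J$, the scheme of Condition \ref{cond:hex} is positive, has at most $(\frac{\sqrt3}{2\pi}+\eta)J^2$ nodes, and satisfies
\[
\Big|\int F\diff\nu\Big|\le e^{-c_\eta J}\|F\|_\infty\qquad\text{for all }F\in\Pi_J .
\]
\end{proposition}

\section{Measuring the cost of small aliases}\label{sec:main}
We first express the aliasing error through scalar cubature errors. We then identify the degrees that matter at a given tolerance and deduce the sample sizes. Finally we turn to the angular power spectrum.

\subsection{The spin aliasing error}
Let $A_\mu$ be the $D\times D$ matrix with entries
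\[
\tau_s(\ell,m;\ell',m')=\int Y_{\ell',m';s}\overline{Y_{\ell,m;s}}\diff\mu,\qquad s\le\ell,\ell'\le L.
\]
The scheme is \emph{alias-free} if $A_\mu=I$. Using the operator and Hilbert--Schmidt norms, define
\[
E_\infty(\mu)=\|A_\mu-I\|_{\mathrm{op}},\qquad E_2(\mu)=D^{-1/2}\|A_\mu-I\|_{\HS}\le E_\infty(\mu).
\]
Thus $E_\infty$ is the largest relative error $\|\tilde a-a\|/\|a\|$ in \eqref{eq:aliased}, while $E_2^2=\Ex\|\tilde a-a\|^2/\Ex\|a\|^2$ for an isotropic field whose spectrum is constant on $s\le\ell\le L$.

Let $\nu_j=(2j+1)P_j*\nu$ be the component of degree $j$ of $\nu$, and put
\[
\disc_J(\mu)=\Big(\sum_{j=0}^J\|\nu_j\|_2^2\Big)^{1/2}
=\sup\Big\{\Big|\int F\diff\nu\Big|:F\in\Pi_J,\ \|F\|_2\le1\Big\}.
\]

\begin{theorem}\label{th:id}
There is a random variable $X$ with values in $\{0,\dots,2L\}$ such that
\begin{equation}\label{eq:X}
\sum_{\ell=s}^L\frac{2\ell+1}D\,d_\ell^2=\sum_{j=0}^{2L}\Prob(X=j)P_j .
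\end{equation}
For every scheme,
\begin{equation}\label{eq:id}
E_2(\mu)^2=\sum_{j=0}^{2L}g_j\|\nu_j\|_2^2,\qquad g_j=\Prob(X>j)+\frac{j+1}{2j+1}\Prob(X=j).
\end{equation}
\end{theorem}

The formula for $g_j$ is a spherical relative of the Br\'ezin--Hikami identity for the form factor of the Gaussian unitary ensemble \cite{bh97}. It shows that the spin gives no advantage when no error is allowed.

\begin{corollary}\label{cor:exact}
For every $0\le s\le L$, a scheme is alias-free if and only if it integrates $\Pi_{2L}$ exactly. In that case $K\ge(L+1)^2$.
\end{corollary}

\subsection{The effective bandwidth}
From now on $0<\eps<1$ and
\[
\lambda=\log\frac1\eps,\qquad\rho(v)=\sqrt{D+s^2\tanh^2v},\qquad R(t)=\int_0^t\rho(v)\diff v,
\]
so that \eqref{eq:B} becomes $B=B(\lambda)=\inf_{t>0}(\lambda/2+R(t))/t$.

\begin{lemma}\label{lem:B}
We have $B(\lambda)\le B(\kappa\lambda)\le\kappa B(\lambda)$ for $\kappa\ge1$, and
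\begin{equation}\label{eq:Border}
\max\Big\{\sqrt D,\ \tfrac38\sqrt{s\min\{s,\lambda\}}\Big\}\le B\le\min\big\{L+1,\ \sqrt D+\sqrt{s\lambda}\big\}.
\end{equation}
In particular, $B^2\asymp D+s\min\{s,\lambda\}$. If $s\ge1$, then $B$ is the solution of
\[
\lambda=2\int_{\sqrt D}^{B}\operatorname{artanh}\frac{\sqrt{b^2-D}}s\diff b
\]
whenever there is one below $L+1$. In all other cases $B=L+1$.
\end{lemma}

The next theorem compares aliasing at level $\eps$ with approximate cubature in degree about $2B$.

\begin{theorem}\label{th:transfer}
For every $\eta\in(0,1)$ there are $\eps_0>0$ and $L_0$, depending only on $\eta$, such that the following holds for $0\le s\le L$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] Let $L\ge L_0$ and $J=\lfloor2(1-\eta)B\rfloor$. Every scheme with $E_2(\mu)\le\eps$ satisfies
\[
\disc_J(\mu)^2\le48\,\eta^{-1}\eps^{\eta/3}.
\]
\item[(ii)] Let $J=\lceil2(1+\eta)B\rceil$. If a positive normalized scheme satisfies
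\[
\Big|\int F\diff\nu\Big|\le\eps^{8/\eta}J^{-2}\|F\|_\infty\qquad\text{for all }F\in\Pi_J,
\]
then $E_\infty(\mu)\le\eps$.
\end{enumerate}
\end{theorem}

\subsection{The minimal number of nodes}
Asymptotic statements refer to an arbitrary sequence of triples $(L,s,\eps)$ with
\begin{equation}\label{eq:regime}
0\le s\le L,\qquad L\to\infty,\qquad\eps\to0 .
\end{equation}
Since $B^2\ge D\ge2L+1$, we then have $B\to\infty$.

\begin{theorem}[Lower bounds]\label{th:lower}
Assume \eqref{eq:regime}, and consider schemes with $E_2(\mu)\le\eps$.
\begin{enumerate}
\item[(i)] For arbitrary complex weights, $K\ge(1-o(1))B^2$, and the nodes have at least $(1-o(1))B$ distinct colatitudes.
\item[(ii)] For positive weights, the nodes other than the poles have at least $(2-o(1))B$ distinct longitudes, and
\begin{equation}\label{eq:lowpos}
K\ge\Big(\frac{2\sqrt3}\pi-o(1)\Big)B^2 .
\end{equation}
\end{enumerate}
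\end{theorem}

\begin{theorem}[Constructions]\label{th:upper}
For every $\eta\in(0,1)$ there are $\eps_0>0$ and $c_0>0$, depending only on $\eta$, such that the following holds for $0\le s\le L$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] Every Gauss--Legendre grid with $N,Q\ge(1+\eta)B+1$ has $E_\infty\le\eps$.
\item[(ii)] If $\log(1/\eps)\le c_0L$, there is a staggered ring scheme with $E_\infty\le\eps$ and at most $(2\sqrt3/\pi+\eta)B^2$ nodes.
\end{enumerate}
\end{theorem}

Let $E$ be either $E_2$ or $E_\infty$. Denote by $K_{\mathbb C}\le K_+\le K_{\mathrm{sep}}$ the least number of nodes of an arbitrary, a positive and a separable scheme with $E\le\eps$, respectively.

\begin{corollary}\label{cor:main}
For all $0\le s\le L$ and $0<\eps\le1/2$,
\begin{equation}\label{eq:order}
K_{\mathbb C}\asymp K_+\asymp K_{\mathrm{sep}}\asymp(L+1)^2-s^2+s\min\Big\{s,\log\frac1\eps\Big\}.
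\end{equation}
Under \eqref{eq:regime},
\begin{equation}\label{eq:sharp}
K_{\mathrm{sep}}\sim2B^2,\qquad\text{and}\qquad K_+\sim\frac{2\sqrt3}\pi B^2\quad\text{if }\log\frac1\eps=o(L).
\end{equation}
\end{corollary}

\begin{remark}[Dependence on the planar certificate]\label{rem:lp}
The proof of \eqref{eq:lowpos} gives the constant $4\hat f(0)/(\pi f(0))$ for any Cohn--Elkies function $f$. The numerical bound of \cite{ce03} already gives $1.102$. Only the exact value $2\sqrt3/\pi$ in this lower bound, and in its consequences for $K_+$, relies on \cite{oai26}.
\end{remark}

\begin{remark}[Constants that are not determined]
Assume \eqref{eq:regime}. If $\log(1/\eps)=o(L)$, our results place $K_{\mathbb C}/B^2$ asymptotically between $1$ and $2\sqrt3/\pi$. Without this restriction on $\eps$, they place $K_+/B^2$ asymptotically between $2\sqrt3/\pi$ and $2$. We do not close these gaps, and we do not determine the minimal size of an exact cubature.
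\end{remark}

\subsection{Power spectrum and individual aliases}
Suppose that the coefficients in \eqref{eq:field} are centred and uncorrelated, with $\Ex|a_{\ell,m;s}|^2=C_{\ell;s}$. The aliased spectrum is $\tilde C_{\ell;s}=(2\ell+1)^{-1}\sum_m\Ex|\tilde a_{\ell,m;s}|^2$. Let $\beta(\mu)$ be the supremum of $|\tilde C_{\ell;s}-C_{\ell;s}|$ over $s\le\ell\le L$ and over all spectra bounded by one. Let $\iota(\mu)$ be the largest modulus of an entry of $A_\mu-I$. Off the diagonal, these moduli are the alias intensities of \cite{dur24}.

\begin{corollary}\label{cor:power}
\begin{enumerate}
\item[(i)] Normalized schemes satisfy $E_2^2\le\beta\le E_\infty^2$. Among normalized schemes, Corollary \ref{cor:main} holds with the requirement $E\le\eps$ replaced by $\beta\le\eps^2$.
\item[(ii)] If \eqref{eq:regime} holds and $\log(1/\eps)/\log L\to\infty$, then \eqref{eq:sharp} holds with $E\le\eps$ replaced by $\iota\le\eps$.
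\end{enumerate}
\end{corollary}

\section{A practical example}\label{sec:example}
Take $s=L$, so that the field consists of a single multipole and $D=2L+1$. Here $d_L(z)=((1+z)/2)^L$, and Rodrigues' formula gives the weights in \eqref{eq:id} explicitly:
\[
g_j=\frac{2L+1}2\int_{-1}^1d_L^2P_j\diff z=\prod_{n=1}^j\frac{2L+1-n}{2L+1+n}.
\]
For $1\ll j\ll L$ we have $\log g_j\sim-j^2/(2L)$. Hence $g_j$ reaches the level $\eps^2$ near $j=2\sqrt{L\lambda}$. This agrees with \eqref{eq:B}, which gives $B\sim\sqrt{L\lambda}$ when $1\ll\lambda\ll L$.

By Corollary \ref{cor:main}, for $L\ll K\ll L^2$ the least error of a positive scheme with at most $K$ nodes is
\[
\exp\Big(-\Big(\frac\pi{\sqrt3}+o(1)\Big)\frac KD\Big).
\]
For separable schemes, $\pi/\sqrt3$ is replaced by $1$. In the plane, the analogous advantage of the hexagonal lattice for Gaussian Gabor systems was pointed out by Strohmer and Beaver \cite{sb03}. Table \ref{tab:regimes} compares this case with smaller spins.

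\begin{table}[ht]
\centering
\caption{Leading terms when $L\to\infty$, $\eps\to0$ and $\log(1/\eps)=o(L)$. In every row, an alias-free scheme needs at least $(L+1)^2$ nodes.}
\label{tab:regimes}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Spin&$D$&$K_{\mathrm{sep}}$&$K_+$\\
\midrule
$s=o(L)$, e.g.\ $s=2$&$L^2$&$2L^2$&$\frac{2\sqrt3}\pi L^2$\\
$s\sim\alpha L$, $0<\alpha<1$&$(1-\alpha^2)L^2$&$2(1-\alpha^2)L^2$&$\frac{2\sqrt3}\pi(1-\alpha^2)L^2$\\
$s=L$&$2L$&$2L\log(1/\eps)$&$\frac{2\sqrt3}\pi L\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}
The results are proved in the order in which they were stated. Three auxiliary lemmas precede the proof of Theorem \ref{th:transfer}.

\begin{proof}[Proof of Proposition \ref{prop:hex}]
In this proof $c$ and $C$ may depend on $\delta$, and a quantity is \emph{negligible} if it is $O(e^{-cJ})$. Let $F\in\Pi_J$ with $\|F\|_\infty\le1$. We use Bernstein's bound: a trigonometric polynomial of degree $n$ that is bounded by one on the real line is bounded by $e^{n|v|}$ at $\vt+iv$.

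Since $|\cos((\vt+iv)/2)|^2=\cos^2(\vt/2)+\sinh^2(v/2)$, there is $v_0=v_0(\delta)>0$ such that
\begin{equation}\label{eq:cut}
\chi_b(\vt+iv)\text{ is negligible, uniformly for }\vt\notin I_b^+\text{ and }|v|\le v_0 .
\end{equation}
The sets $I_b$ tile $[-\delta,\pi+\delta]$, so $1-\sum_b\chi_b$ is negligible on $[0,\pi]$. It is therefore enough to show that the $b$-th piece, applied to $F$, gives $\int\chi_bF\diff\sigma$ up to a negligible error. The choice $F=1$ then shows that the final normalization has a negligible effect.

\emph{The polar piece.} The function $\chi_0$ is even, so it is a polynomial in $\cos\vt$ and $\chi_0F\in\Pi_{J+n}$. For large $J$ we have $J+n\le2N-1$, and the full Gauss--Legendre grid integrates $\chi_0F$ exactly. By \eqref{eq:cut}, the omitted nodes contribute a negligible amount.

\emph{The other pieces.} Fix $b\ge1$ and write $S=S_b$, $Q=Q_b$. With $x(\vt,\varphi)=(\sin\vt\cos\varphi,\sin\vt\sin\varphi,\cos\vt)$, put
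\[
G(\vt,\varphi)=\chi_b(\vt)\sin\vt\,F(x(\vt,\varphi)).
\]
This is a trigonometric polynomial on $(\mathbb R/2\pi\mathbb Z)^2$ with $O(J^2)$ nonzero coefficients $\hat G(k,m)$. By \eqref{eq:cut}, up to negligible errors, $\int\chi_bF\diff\sigma$ equals $\pi\hat G(0,0)$, and the $b$-th piece applied to $F$ equals
\[
\frac\pi{2NQ}\sum_{p=0}^{2N-1}\sum_{q=0}^{Q-1}G\Big(\frac{\pi p}N,\frac{\pi(2q+p)}Q\Big)
=\pi\sum_{\substack{a,a'\in\mathbb Z\\a+a'\text{ even}}}\hat G(aN,a'Q).
\]
Every nonzero frequency $(k,m)=(aN,a'Q)$ in this sum satisfies
\[
\xi:=\sqrt{k^2+m^2/S^2}\ge N\sqrt{a^2+3a'^2}\ge2N\ge(1+3\delta)J .
\]
For a small $h=h(\delta)\in(0,v_0]$, let $(v,w)=-(h/\xi)(k,m/S^2)$. Then $v^2+S^2w^2=h^2$ and $kv+mw=-h\xi$. Shifting both contours gives
\[
|\hat G(k,m)|\le e^{-h\xi}\sup_{\vt,\varphi}|G(\vt+iv,\varphi+iw)|.
\]
The point $\zeta=x(\vt+iv,\varphi+iw)\in\mathbb C^3$ satisfies $\zeta\cdot\zeta=1$. Hence $\zeta=x'\cosh r+ix''\sinh r$ with orthonormal real vectors $x',x''$ and $r\ge0$. Computing $|\zeta|^2=\cosh2r$, we find
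\[
\sinh^2r=\sinh^2v+(\sin^2\vt+\sinh^2v)\sinh^2w .
\]
Bernstein's bound on the great circle through $x'$ and $x''$ gives $|F(\zeta)|\le e^{Jr}$.

If $h$ is small enough, then $r\le(1+\delta)h$ for $\vt\in I_b^+$, and $r\le Ch$ for all $\vt$. For $\vt\in I_b^+$ we use $|\chi_b(\vt+iv)|\le e^{\delta Jh}$. For the remaining $\vt$ we use \eqref{eq:cut}, which outweighs $e^{ChJ}$ when $h$ is small. In both cases $|G(\vt+iv,\varphi+iw)|\le Ce^{(1+2\delta)hJ}$. Thus $|\hat G(k,m)|\le Ce^{-\delta hJ}$, and the sum over the nonzero frequencies is negligible.

\emph{Counting the nodes.} The weights are positive because $I_b^+\subset(0,\pi)$ for $b\ge1$. Below, the constants in $O(\delta)$ are absolute. By Bruns' inequalities for the Legendre zeros \cite[Theorem 6.21.2]{sze75}, the polar piece has $O(\delta)N^2$ nodes for large $J$. Since $\sum_{b\ge1}\delta S_b=2+O(\delta)$, the other pieces have at most
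\[
\sum_{b\ge1}\Big(\frac{(\delta+2\delta^2)N}\pi+1\Big)(\sqrt3NS_b+1)\le\Big(\frac{2\sqrt3}\pi+O(\delta)\Big)N^2+CN
\]
nodes. It remains to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:id} and Corollary \ref{cor:exact}]
By \eqref{eq:add} and Schur's product theorem, $d_\ell(x\cdot x')^2$ is a positive semidefinite kernel. Its Legendre coefficients are therefore nonnegative, and they sum to $d_\ell(1)^2=1$. Since $\sum_{\ell=s}^L(2\ell+1)=D$, Equation \eqref{eq:X} defines a probability law.

Let $k_\ell=\sum_{\ell'=s}^\ell(2\ell'+1)d_{\ell'}$ and $k_{s-1}=0$. Expanding the squares and using \eqref{eq:add},
\begin{equation}\label{eq:hs}
\begin{split}
\|A_\mu-I\|_{\HS}^2&=\iint k_L(x\cdot x')^2\diff\nu(x)\diff\bar\nu(x'),\\
\|\nu_j\|_2^2&=(2j+1)\iint P_j(x\cdot x')\diff\nu(x)\diff\bar\nu(x').
\end{split}
\end{equation}
So we have to show that $k_L^2=D\sum_j(2j+1)g_jP_j$.

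Define $\mathcal Df=2(1+z)f'+f$. This operator preserves the span of $d_s,\dots,d_\ell$, which consists of the multiples of $(1+z)^s$ of degree at most $\ell$. Moreover,
\[
\frac12\int_{-1}^1(h\,\mathcal Df+f\,\mathcal Dh)\diff z=2f(1)h(1).
\]
By \eqref{eq:orth}, it follows that $\frac12\int d_{\ell'}\,\mathcal Dd_\ell\diff z$ equals $2$ for $s\le\ell'<\ell$ and $1$ for $\ell'=\ell$. In other words,
\begin{equation}\label{eq:Dd}
\mathcal Dd_\ell=k_\ell+k_{\ell-1}.
\end{equation}
Multiplying by $k_\ell-k_{\ell-1}=(2\ell+1)d_\ell$ gives
$k_\ell^2-k_{\ell-1}^2=(2\ell+1)\big((1+z)d_\ell^2\big)'$. Summing over $\ell$, we obtain
\[
k_L^2=D\sum_j\Prob(X=j)\big((1+z)P_j\big)'.
\]
The case $s=0$ of \eqref{eq:Dd} gives
\[
\big((1+z)P_j\big)'=\tfrac12(\mathcal DP_j+P_j)=(j+1)P_j+\sum_{n<j}(2n+1)P_n,
\]
and \eqref{eq:id} follows.

Since $d_L^2$ has degree $2L$, we have $\Prob(X=2L)>0$, so $g_j>0$ for all $j\le2L$. Hence $A_\mu=I$ if and only if $\nu_0=\dots=\nu_{2L}=0$. In that case the aliasing matrix for $s=0$ is also the identity. It has size $(L+1)^2$ and rank at most $K$.
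\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:B}]
The first assertion follows from $R\ge0$. The bounds $\sqrt D\le\rho(v)\le\min\{L+1,\sqrt D+sv\}$ give $B\ge\sqrt D$ and the upper bound in \eqref{eq:Border}. Since $\tanh v\ge\frac34\min\{v,1\}$, we have $R(t)/t\ge\frac38s\min\{t,1\}$. Treating $t\le1$ and $t\ge1$ separately gives the other lower bound. The order of $B^2$ follows because $(L+1)^2=D+s^2$.

For $s\ge1$, the derivative of $(\lambda/2+R(t))/t$ has the sign of
\[
t\rho(t)-R(t)-\frac\lambda2=\int_{\sqrt D}^{\rho(t)}\rho^{-1}(b)\diff b-\frac\lambda2,
\]
which increases with $t$. If it vanishes at some $t$, then $B=\rho(t)$. Otherwise the infimum is the limit $L+1$ as $t\to\infty$. For $s=0$, $\rho$ is constant and equal to $L+1$.
\end{proof}

For $0<\delta<1/6$, call a multipole $\ell\in[s,L]$ \emph{$\delta$-high} if $(\ell+1)^2-s^2\ge(1-\delta)D$. The other multipoles form an initial segment of $[s,L]$, so
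\begin{equation}\label{eq:high}
\sum_{\ell\ \delta\text{-high}}\frac{2\ell+1}D\ge\delta .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $s\le\ell\le L$ and $y=M_\ell'/M_\ell$. For $u,t>0$,
\begin{equation}\label{eq:up}
y(u)\ge0,\qquad0\le y'(u)\le y(u)\coth u,\qquad M_\ell(2t)\le e^{2R(t)}.
\end{equation}
If $\ell$ is $\delta$-high and $L\ge16/\delta^2$, then
\begin{equation}\label{eq:down}
\log M_\ell(2t)\ge2(1-2\delta)R(t)-6/\delta .
\end{equation}
\end{lemma}

\begin{proof}
If $z_1,\dots,z_\ell$ are the zeros of $d_\ell$, then $y(u)=\sinh u\sum_n(\cosh u-z_n)^{-1}$. Hence $y\ge0$ and $y/\sinh u$ is nonincreasing, which gives $y'\le y\coth u$. Also $y'\ge0$, because moment generating functions are log-convex. With $z=\cosh u$, Equation \eqref{eq:ode} becomes
\[
y'+y^2+y\coth u=V(u):=\ell(\ell+1)-\frac{s^2}{\cosh^2(u/2)} .
\]
Therefore $y^2\le V\le(y+\coth u)^2$.

Put $\rho_\ell(v)=\big((\ell+1)^2-s^2+s^2\tanh^2v\big)^{1/2}$. Then $\rho_\ell(v)^2=V(2v)+\ell+1$ and $\rho_\ell(v)\ge(\ell+1)\tanh v$. It follows that
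$0\le\rho_\ell(v)-\sqrt{V(2v)}\le(\ell+1)/\rho_\ell(v)\le\coth v$, and so
\[
\rho_\ell(v)-2\coth v\le y(2v)\le\rho_\ell(v)\le\rho(v).
\]
Since $\log M_\ell(2t)=2\int_0^ty(2v)\diff v$, this proves \eqref{eq:up}.

Under the additional assumptions, $\rho_\ell\ge(1-\delta)\rho$ and $\ell+1\ge\sqrt L\ge4/\delta$. The function $\rho_\ell(v)\tanh v$ increases from zero, and $\tanh^21>1/2$, so it takes the value $2/\delta$ at some $v_0\le1$. For $v\ge v_0$ we get $y(2v)\ge(1-\delta)\rho_\ell(v)$. On the other hand,
\[
\int_0^{v_0}\rho_\ell(v)\diff v\le\frac2\delta\,\frac{v_0}{\tanh v_0}\le\frac3\delta .
\]
Integration gives \eqref{eq:down}.
\end{proof}

The next lemma applies Cram\'er's change of measure, with estimates that are uniform in the spin.

\begin{lemma}\label{lem:tail}
Let $0<\delta<1/6$. If $L$ and $\lambda$ exceed a threshold depending only on $\delta$, then every $\delta$-high $\ell$ satisfies
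\[
\Prob\big(Z_\ell\ge(1-6\delta)B(\lambda)\big)\ge\tfrac12e^{-(1-\delta)\lambda}.
\]
\end{lemma}

\begin{proof}
By the definition of $B$, we have $2R(u/2)\ge Bu-\lambda$. For $\lambda\ge3/\delta^2$, Equation \eqref{eq:down} thus gives
\begin{equation}\label{eq:line}
\lambda+\log M_\ell(u)\ge(1-2\delta)Bu\qquad\text{for all }u>0.
\end{equation}
Let $\Lambda(u)=uy(u)-\log M_\ell(u)$. By \eqref{eq:up}, $0\le\Lambda(u)\le uy(u)$. Since $uy(u)$ increases from $0$ to infinity, we can fix $u>0$ with
\[
\max\{\Lambda(u),\ \delta uy(u)\}=\lambda .
\]
Write $y=y(u)$. Then $\lambda\le uy\le\lambda/\delta$. Moreover, $\lambda\le\Lambda(u)+\delta uy$, so $\lambda+\log M_\ell(u)\le(1+\delta)uy$. By \eqref{eq:line}, $y\ge(1-3\delta)B$.

Under the probability with density $e^{uZ_\ell}/M_\ell(u)$, the variable $Z_\ell$ has mean $y$ and variance $y'(u)$. Since $\coth u\le1+1/u$ and $B\ge\sqrt L$,
\[
\frac{y'(u)}{y^2}\le\frac1y+\frac1{uy}\le\frac2{\sqrt L}+\frac1\lambda\le\frac{\delta^4}2
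\]
for large $L$ and $\lambda$. By Chebyshev's inequality, the event $|Z_\ell-y|\le\delta^2y$ has tilted probability at least $1/2$. Returning to the original probability,
\[
\Prob\big(Z_\ell\ge(1-4\delta)B\big)\ge\tfrac12M_\ell(u)e^{-(1+\delta^2)uy}=\tfrac12e^{-\Lambda(u)-\delta^2uy}\ge\tfrac12e^{-(1+\delta)\lambda}.
\]
Now apply this bound with $(1-2\delta)\lambda$ in place of $\lambda$, and use $B((1-2\delta)\lambda)\ge(1-2\delta)B(\lambda)$.
\end{proof}

The last lemma is a form of the regularity of positive cubature weights (compare \cite{rei00}).

\begin{lemma}\label{lem:reg}
For an integer $J\ge1$, let $\omega_J(\cos\vt)=J^2(1+J\vt)^{-5/2}$. Every positive scheme satisfies
\[
\|\omega_J*\mu\|_\infty\le C\|\Phi_J*\mu\|_\infty,\qquad\int(\omega_J*\mu)\diff\mu\le C\|\Phi_J*\mu\|_2^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fejer}, at least half of the mass of $\Phi_J$ lies within distance $C/J$ of its centre. Over such a distance $\omega_J$ changes by a bounded factor. Hence, pointwise,
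\[
\omega_J\le C\,\omega_J*\Phi_J\qquad\text{and}\qquad\omega_J\le C\,\Phi_J*\omega_J*\Phi_J.
\]
Since $\int\omega_J(x\cdot x')\diff\sigma(x')\le C$, convolution with $\omega_J$ is bounded on $L^\infty$ and on $L^2$, uniformly in $J$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:transfer}]
\textbf{Part (i).} Evaluate \eqref{eq:X} at $z=\cosh u$. By \eqref{eq:mgf}, the left side is the moment generating function of $W=Z_\ell+Z_\ell'$. Here $\ell$ is drawn with probabilities $(2\ell+1)/D$ and, given $\ell$, the two summands are independent copies. By the case $s=0$ of \eqref{eq:mgf}, $P_j(\cosh u)$ is the moment generating function of a law on $[-j,j]$. The right side of \eqref{eq:X} thus shows that $W$ and $X$ can be coupled so that $W\le X$.

Take $\delta=\eta/6$ and $j\le2(1-\eta)B$. By \eqref{eq:high} and Lemma \ref{lem:tail},
\[
g_j\ge\frac12\Prob(X\ge j)\ge\frac12\sum_{\ell=s}^L\frac{2\ell+1}D\,\Prob\big(Z_\ell\ge(1-\eta)B\big)^2\ge\frac\delta8\,\eps^{2-2\delta}.
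\]
In particular $J\le2L$. Theorem \ref{th:id} now gives $\eps^2\ge\frac\delta8\eps^{2-2\delta}\disc_J(\mu)^2$, which is the claim.

\smallskip
\textbf{Part (ii).} Let $f$ and $h$ be of the form \eqref{eq:field}, with unit norm. Write $F=f\bar h=\sum_{j\le2L}F_j$, where $F_j$ is a spherical harmonic of degree $j$. We must show that $|\int F\diff\nu|\le\eps$. For $t>0$, put
\[
F^{(t)}=\sum_jP_j(\cosh t)F_j,\qquad b_j=\frac1{P_j(\cosh t)},\qquad G_t=\sum_{j\ge0}b_j\nu_j .
\]
The last series converges uniformly, since $b_j$ decays exponentially (see Step 2). By orthogonality,
\begin{equation}\label{eq:dual}
\Big|\int F\diff\nu\Big|=\Big|\int F^{(t)}G_t\diff\sigma\Big|\le\|F^{(t)}\|_1\|G_t\|_\infty .
\end{equation}

\emph{Step 1: the first factor.} This is a computation of Gutzmer type (compare \cite{las78}). By \eqref{eq:lift}, $f$ lifts to the function $f_0$ on $SO(3)$, where
\[
f_\zeta(g)=\sum_{\ell=s}^L\sqrt{2\ell+1}\,\langle U_\ell(g)e^{\zeta H_\ell}e_s,\mathbf f_\ell\rangle\quad(\zeta\in\mathbb C),\qquad\sum_\ell\|\mathbf f_\ell\|^2=1 .
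\]
Define $h_\zeta$ in the same way. Let $k$ range over the stabilizer $SO(2)$ of $o$, with normalized Haar measure. Averaging $F$ over the circle of radius $\vt$ about $go$ gives
\[
\sum_jP_j(\cos\vt)F_j(go)=\int F(gkr_\vt o)\diff k=\int f_{-i\vt}(gk)\,\overline{h_{-i\bar\vt}(gk)}\diff k
\]
for real $\vt$. The first and last expressions are entire in $\vt$. At $\vt=it$ we obtain
\[
F^{(t)}(go)=\int f_t(gk)\,\overline{h_{-t}(gk)}\diff k .
\]
By Schur's orthogonality relations, \eqref{eq:mgf} and \eqref{eq:up},
\[
\|f_t\|^2_{L^2(SO(3))}=\sum_\ell M_\ell(2t)\|\mathbf f_\ell\|^2\le e^{2R(t)}.
\]
The same bound holds for $h_{-t}$, since $M_\ell$ is even. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:first}
\|F^{(t)}\|_1\le e^{2R(t)} .
\end{equation}

\emph{Step 2: the second factor.} By Laplace's formula, $b_j=1/q(j)$, where
\[
q(a)=\frac1\pi\int_0^\pi(\cosh t+\sinh t\cos\phi)^a\diff\phi,\qquad a\ge0 .
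\]
The base of the power lies between $e^{t\cos\phi}$ and $e^t$, by convexity of the exponential. Hence $q(a)\ge ce^{at}/\sqrt{1+at}$ and $|q^{(n)}|\le t^nq$ for all $n$. The second bound implies $|(1/q)'''|\le13t^3/q$. Since $\sqrt{1+z}\,e^{-z}$ decreases for $z\ge0$,
\[
|\Delta^3b_j|\le Ct^3\sqrt{1+jt}\,e^{-jt}.
\]

Put $\gamma=\eps^{8/\eta}$. For $j\le J$, the hypothesis and \eqref{eq:fejer} give $\|\Phi_j*\nu\|_\infty\le4\gamma$. In particular $\|\Phi_J*\mu\|_\infty\le5$. For $j>J$, Equation \eqref{eq:fejer} gives $\Phi_j\le C(j/J)^2\omega_J$, so $\|\Phi_j*\nu\|_\infty\le C(j/J)^2$ by Lemma \ref{lem:reg}. If $Jt\ge1$, Equation \eqref{eq:abel} yields
\begin{equation}\label{eq:second}
\|G_t\|_\infty\le C\gamma(Jt)^3+\frac C{(Jt)^2}\sum_{j>J}t\,(jt)^{9/2}e^{-jt}\le C(Jt)^3\big(\gamma+e^{-Jt}\big).
\end{equation}
In the last step we bounded the sum by $2^{9/2}\int_{Jt}^\infty z^{9/2}e^{-z}\diff z$.

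\emph{Step 3: the choice of $t$.} Choose $t_0$ with $\lambda+2R(t_0)\le2(1+\eta/3)Bt_0$, and let $t=\min\{t_0,3\lambda/(2\eta B)\}$. Since $R(t)/t$ is nondecreasing, in either case
\[
\lambda+2R(t)\le2(1+2\eta/3)Bt .
\]
In particular $Bt\ge\lambda/4$. As $2(1+\eta)B\le J\le5B$, it follows that
\[
Jt-2R(t)\ge(1+\eta/6)\lambda,\qquad\lambda\le Jt\le8\lambda/\eta .
\]
Thus $\gamma\le e^{-Jt}$. For $\lambda\ge1$, Equations \eqref{eq:dual}--\eqref{eq:second} give
\[
E_\infty(\mu)\le C(8\lambda/\eta)^3e^{-(1+\eta/6)\lambda}.
\]
This is at most $\eps$ once $\lambda$ exceeds a threshold depending only on $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Fix $\eta\in(0,1)$ and let $J=\lfloor2(1-\eta)B\rfloor$. Then $J\to\infty$, and $\disc_J(\mu)\to0$ by Theorem \ref{th:transfer}(i). Since $\eta$ is arbitrary, it suffices to prove each bound with $J/2$ in place of $B$. We use repeatedly that a square matrix $A$ satisfies
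\begin{equation}\label{eq:rank}
\dim\ker A\le\|A-I\|_{\HS}^2 .
\end{equation}

\emph{Nodes and colatitudes.} Let $A$ be the aliasing matrix of $\mu$ for spin zero and bandwidth $n=\lfloor J/2\rfloor$. Since $g_j\le1$, Theorem \ref{th:id} gives
\[
\dim\ker A\le(n+1)^2\disc_J(\mu)^2=o(n^2).
\]
The rank of $A$ is at most $K$, so $K\ge(1-o(1))n^2$. Suppose that the nodes have only $N\le n$ colatitudes $\vt_p$. Then $\ker A$ contains the space $\prod_p(\cos\vt-\cos\vt_p)\,\Pi_{n-N}$, of dimension $(n+1-N)^2$. Hence $N\ge(1-o(1))n$. This proves (i).

From now on the weights are positive. Their sum tends to one, because $|\nu_0|\le\disc_J(\mu)$.

\emph{Longitudes.} Fix $\delta\in(0,1/2)$ and put $J'=\lfloor(1-2\delta)J\rfloor$. Implied constants in this step may depend on $\delta$. For $|m|\le J'$, let $p_m$ be the Taylor polynomial at zero of $(1-z^2)^{-|m|/2}$, truncated at degree $\lfloor\delta J\rfloor$. Then
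\[
q_m=e^{im\varphi}\sin^{|m|}\vt\;p_m(\cos\vt)
\]
is a spherical polynomial of degree at most $(1-\delta)J$. The Taylor coefficients are nonnegative, so $|q_m|\le1$. If $|\cos\vt|\le a<1/2$, comparing the tail of the series with its sum at $z=1/2$ gives
\[
|q_m-e^{im\varphi}|\le(2a)^{\delta J}(4/3)^{J/2}.
\]
Choose $a=a(\delta)$ so that the right side is at most $e^{-J}$.

Fix a smooth function $\chi$ supported in $(-a,a)$ with $\int\chi(\cos\vt)\diff\sigma=1$. By Jackson's theorem, $\chi$ is within $O(1/J)$ of a polynomial of degree at most $\delta J$, uniformly on $[-1,1]$. Hence $\chi(\cos\vt)e^{im\varphi}$ is uniformly within $O(1/J)$ of an element of $\Pi_J$. For every unit vector $(c_m)_{|m|\le J'}$, the function $\sum_mc_m\chi(\cos\vt)e^{im\varphi}$ is therefore uniformly within $O(J^{-1/2})$ of an element of $\Pi_J$ with bounded $L^2$ norm.

The total variation of $\nu$ is bounded. By duality, the numbers $\alpha_m=\int\chi(\cos\vt)e^{im\varphi}\diff\mu$ satisfy
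\[
\Big(\sum_{|m|\le J'}|\alpha_m-\delta_{m0}|^2\Big)^{1/2}=O\big(\disc_J(\mu)+J^{-1/2}\big)=o(1).
\]
The Toeplitz matrix $(\alpha_{m-m'})_{0\le m,m'\le J'}$ is thus at squared Hilbert--Schmidt distance $o(J)$ from the identity. Its rank is at most the number of distinct longitudes. By \eqref{eq:rank}, this number is at least $(1-2\delta-o(1))J$, and $\delta$ is arbitrary.

\emph{The bound \eqref{eq:lowpos}.} We adapt the linear programming method for designs \cite{dgs77,yud97} to approximate cubature; see \cite[Section 16]{hua26} for its link with Euclidean packing bounds, including work of Gorbachev. Let $f$ be a Cohn--Elkies function, and regard $f$ and $\hat f$ as functions of the radius. Put
\[
\Psi_J=\sum_{j\ge0}(2j+1)f(j/J)P_j .
\]
We have $f\le f(0)$, because $\hat f\ge0$, and $f(j/J)\le0$ for $j>J$. With $\mu_j=(2j+1)P_j*\mu$, it follows that
\begin{equation}\label{eq:lpup}
\int(\Psi_J*\mu)\diff\mu=\sum_jf(j/J)\|\mu_j\|_2^2\le f(0)\big(1+\disc_J(\mu)\big)^2 .
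\end{equation}

In the rest of this step constants may depend on $f$. We have $|\Psi_J|\le CJ^2$, and the third differences of $f(j/J)$ are bounded by $CJ^{-3}(1+j/J)^{-4}$. Equations \eqref{eq:fejer} and \eqref{eq:abel} then give $|\Psi_J(\cos\vt)|\le CJ^{-1}\vt^{-3}$. Hence
\[
|\Psi_J(\cos\vt)|\le CJ^2(1+J\vt)^{-3}.
\]
Let $\mathcal J_0$ be the Bessel function of order zero. The Mehler--Heine formula \cite[Theorem 8.1.1]{sze75}, the bound $|P_j|\le1$ and the rapid decay of $f$ give
\[
J^{-2}\Psi_J\big(\cos(r/J)\big)\longrightarrow2\int_0^\infty f(a)\mathcal J_0(ra)\,a\diff a=\frac1\pi\hat f\Big(\frac r{2\pi}\Big)\ge0,
\]
uniformly for bounded $r\ge0$. The last two displays imply $\Psi_J\ge-o(1)\,\omega_J$, uniformly on $[-1,1]$.

Since $\|\Phi_J*\mu\|_2\le1+\disc_J(\mu)$, Lemma \ref{lem:reg} shows that $\int(\omega_J*\mu)\diff\mu$ is bounded. Separating the diagonal terms and using the Cauchy--Schwarz inequality, we get
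\[
\int(\Psi_J*\mu)\diff\mu\ge\Psi_J(1)\sum_kw_k^2-o(1)\ge(1-o(1))\frac{\hat f(0)J^2}{\pi K}-o(1).
\]
Comparison with \eqref{eq:lpup} gives
\[
K\ge(1-o(1))\,\frac{4\hat f(0)}{\pi f(0)}\Big(\frac J2\Big)^2 .
\]
The function in \eqref{eq:magic} yields the constant $2\sqrt3/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
A grid as in (i) is exact in degree $\lceil2(1+\eta)B\rceil$, so Theorem \ref{th:transfer}(ii) applies.

For (ii), take a small $\eta'>0$ and $J=\lceil2(1+\eta')B\rceil$. Use the scheme of Proposition \ref{prop:hex} with parameter $\eta'$. Treating $s\le L/2$ and $s>L/2$ separately in \eqref{eq:Border}, we find $B^2\ge cL\lambda$ whenever $\lambda\le L$. For $c_0\le1$, the assumption $\lambda\le c_0L$ therefore gives $\lambda\le C\sqrt{c_0}\,J$. If $c_0$ and $\eps_0$ are small enough, then $J$ is as large as needed and
\[
e^{-c_{\eta'}J}\le\eps^{8/\eta'}J^{-2}.
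\]
Theorem \ref{th:transfer}(ii), with parameter $\eta'$, gives $E_\infty\le\eps$. The number of nodes is at most $(\frac{\sqrt3}{2\pi}+\eta')J^2$. This is at most $(2\sqrt3/\pi+\eta)B^2$ for small $\eta'$ and large $J$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Equation \eqref{eq:sharp} follows from Theorems \ref{th:lower} and \ref{th:upper}, using $K\ge(N-2)N'$ for separable schemes.

For \eqref{eq:order}, by Lemma \ref{lem:B} it suffices to show that $cB^2\le K_{\mathbb C}$ and $K_{\mathrm{sep}}\le CB^2$. For the upper bound, apply Theorem \ref{th:upper}(i) with $\eta=1/2$ and tolerance $\min\{\eps,\eps_0\}$. Since $\lambda\ge\log2$, this change of tolerance multiplies $B$ by a bounded factor.

By Theorem \ref{th:lower}(i), there is an absolute constant $C_1$ such that $K_{\mathbb C}\ge B^2/2$ whenever $L\ge C_1$ and $\lambda\ge C_1$. Otherwise $s\min\{s,\lambda\}\le C_1L\le C_1D$, so $B^2\le CD$. In that case \eqref{eq:rank}, applied to $A_\mu$, gives $K_{\mathbb C}\ge(1-\eps^2)D\ge3D/4$.
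\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Let $e(\ell,m;\ell',m')$ denote the entries of $A_\mu-I$. For a normalized scheme, \eqref{eq:add} gives
\[
\sum_me(\ell,m;\ell,m)=(2\ell+1)\,\nu(\Stwo)=0.
\]
The cross terms in $\tilde C_{\ell;s}$ therefore cancel, as they do for scalar needlets in \cite[Proposition 20]{dm26}, and
\[
\tilde C_{\ell;s}-C_{\ell;s}=\frac1{2\ell+1}\sum_{m,\ell',m'}|e(\ell,m;\ell',m')|^2\,C_{\ell';s}.
\]
Every row of $A_\mu-I$ has norm at most $E_\infty$, so $\beta\le E_\infty^2$. For the constant spectrum one, the average of the right side with weights $(2\ell+1)/D$ is $E_2^2$, so $\beta\ge E_2^2$. Our lower bounds concern $E_2$, and our constructions are normalized and control $E_\infty$. This proves (i).

Finally, $\iota\le E_\infty$ and $E_2\le\sqrt D\,\iota\le(L+1)\iota$. If $\lambda/\log L\to\infty$, Lemma \ref{lem:B} gives $B(\lambda-\log(L+1))\sim B(\lambda)$. Theorems \ref{th:lower} and \ref{th:upper} then give (ii).
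\end{proof}

\end{document}
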